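# Sparse Recovery over Graph Incidence Matrices Beyond Half the Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node measurements recover every $s$-sparse signal on the edges of a graph by $\ell_1$-minimization exactly when $s$ is less than half the girth. This threshold does not say what it takes to recover denser signals. In this paper we determine, for every graph and every $s$, how many linear measurements must be added. Let $H(L)$ be the logarithm of the number of even subgraphs with at most $L$ edges. Up to factors depending only on $\varepsilon$, the answer lies between $H(s/(1+\varepsilon))$ and $H((2+\varepsilon)s)$, and the radii $s$ and $2s$ are optimal. The girth threshold is the case in which $H$ vanishes. For every totally unimodular matrix with $n$ columns, we show that the answer has order $H(s)$ up to an additive $O(\log n)$, and that it can be estimated to this accuracy in randomized polynomial time. Finally, we compute in polynomial time the nullspace constant of an incidence matrix with any fixed number of arbitrary rows added.

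## I. INTRODUCTION

Sparse recovery seeks a vector $\bar x\in\mathbb R^n$ with at most $s$ nonzero entries from measurements $\Phi\bar x$. The standard decoder is the linear program

$$\min_x\|x\|_1\quad\text{s.t.}\quad \Phi x=\Phi\bar x. \tag{1}$$

It succeeds for all such $\bar x$ exactly when $\Phi$ has the *nullspace property* (NUP) of order $s$. If $\Phi$ can be chosen freely and $2\le s\le n$, the necessary and sufficient number of rows has order $s\log(en/s)$ [5], [6]. For a given $\Phi$, deciding the NUP is NP-hard [4].

More can be said for network flows. Zhao, Kaba, Vidal, Robinson and Mallada [1] proved that the incidence matrix of a graph of girth $g$ has the NUP of order $s$ if and only if $s<g/2$. Their later paper [2] describes the recoverable supports of any matrix through its null vectors of minimal support. Tillmann [3] showed that the spark of a unimodular matrix is computable in polynomial time. For these matrices the same threshold holds, with the spark in place of the girth.

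These results are exact, but they stop at the threshold. One triangle makes the NUP of order two fail, although one more sensor may repair it. For $s\ge g/2$ no decoder can recover all $s$-sparse signals from node measurements alone, so the question is how much information is missing.

Existing tools answer this only in part. Counting subspaces gives embeddings of sparse models [7], but an embedding alone does not make (1) succeed. Weighted sparsity [8] applies when the cycles are edge-disjoint. In [9] a graph restricts which measurements may be taken, which is a different problem. Counts of near-shortest cycles [10], and of near-shortest circuits in regular matroids [11]–[13], are expressed through the girth and so are also spoiled by one short cycle.

Our goal is to determine the least number $\kappa(s)$ of rows that must be appended to the matrix to obtain the NUP of order $s$. Let $H(L)$ be the binary logarithm of the number of edge sets of size at most $L$ in which all degrees are even. We make three contributions.

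1. For every graph, every $s$ and every $0<\varepsilon\le1$, we prove
$$\frac{H(s/(1+\varepsilon))}{61+\log(1/\varepsilon)}\le\kappa(s)\le c\min\left\{\frac{H((2+\varepsilon)s)}{\varepsilon^2},\;H(2s)^2\right\},$$
where $c$ is an absolute constant. Since $H(2s)=0$ precisely when $s<g/2$, the guarantee of [1] is the zero case of this bound. The classical order $s\log(en/s)$ is the case of a graph with one vertex.

2. For every totally unimodular matrix, we show that $\kappa(s)+\log n$ and $H(s)+\log n$ agree up to absolute constant factors. Their common order can be estimated in randomized polynomial time.

3. We extend the polynomial-time verification of [1] to incidence matrices with a fixed number of arbitrary extra rows. Such matrices need not be unimodular.

Section II collects the tools we use, and Section III contains the results and proofs. Section IV gives examples showing that the bounds are sharp, and Section V concludes.

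## II. PRELIMINARIES

### A. Notation

Columns are indexed by $E=\{1,\dots,n\}$, and $s$ is a positive integer. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The symbols $\log$ and $\ln$ denote the binary and natural logarithms. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

### B. Gaussian estimates

The Gaussian width of a compact set $T$ is $\omega(T)=\mathbb E\max_{x\in T}\langle b,x\rangle$, where $b$ is a standard Gaussian vector. We use Gordon's theorem [14] in the following form, which is [5, Thm. 9.21] with $t=\sqrt k/2$.

**Lemma 1.** *Let $T$ be a compact subset of the Euclidean unit sphere with $\omega(T)\le\sqrt k/5$. The nullspace of a standard Gaussian matrix with $k$ rows misses $T$ with probability at least $1-e^{-k/8}$.*

We also use a standard consequence of the union bound. If $M\ge2$ random variables satisfy $\mathbb P(\xi_i>\mu+t)\le4e^{-t^2/2\sigma^2}$ for all $t>0$, then

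$$\mathbb E\max_i\xi_i\le\mu+O(\sigma\sqrt{\log M}). \tag{2}$$

The norm of the projection of $b$ onto a subspace of dimension at most $d$ satisfies the hypothesis with $\mu=\sqrt d$ and $\sigma=1$. By Lévy's inequality, so does the largest absolute partial sum of at most $\ell$ independent standard Gaussians, with $\mu=0$ and $\sigma^2=\ell$.

### C. Graph theory and total unimodularity

Graphs are finite and directed, and may have loops and parallel edges. Paths and cycles are simple and may traverse edges in either direction. The incidence matrix has a column for each edge, with $-1$ at its tail and $+1$ at its head. A loop gives a zero column. Null vectors of this matrix are called *circulations*.

Throughout, $A$ is *totally unimodular*, meaning that all its minors lie in $\{0,\pm1\}$. Incidence matrices have this property. Let $K=\operatorname{Null}(A)$. For $X\subseteq E$, let $K_X$ be the space of vectors in $K$ supported in $X$, and put $\nu(X)=\dim K_X$.

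A *circuit* is a minimal dependent set of columns, and the *girth* $g$ is the least size of a circuit. A set of columns is *even* if its sum is zero modulo two. For a graph, the circuits are the cycles, and the even sets are the edge sets in which all degrees are even.

**Definition 1.** For real $L\ge0$, let $N(L)$ be the number of even sets of size at most $L$, including the empty set. Put $H(L)=\log N(L)$.

The following facts are classical [15].

* **(F1)** The independent column sets of $A$ are the same over $\mathbb R$ and $\mathbb F_2$. Hence $X$ contains exactly $2^{\nu(X)}$ even sets, and $\nu(X)\le H(|X|)$. Also, $H(L)=0$ for $L<g$ and $H(L)\ge1$ for $L\ge g$.
* **(F2)** Every even set $Z$ is the support of a vector $w(Z)\in K\cap\{0,\pm1\}^n$, which we fix. Every $\eta\in K$ has a *conformal decomposition* $\eta=\sum_i\lambda_iw_i$. Here $\lambda_i>0$, $w_i=\pm w(C_i)$ for a circuit $C_i$, and each nonzero entry of $w_i$ has the sign of the corresponding entry of $\eta$. Thus $\|\eta_S\|_1=\sum_i\lambda_i|C_i\cap S|$ for all $S$.
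* **(F3)** By the Hoffman–Kruskal theorem, every $x\in K$ is the mean of a random $z\in K\cap\mathbb Z^n$ with $z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$. Since $\operatorname{Var}z_e\le|x_e|$, we have $\mathbb E\|z\|_2^2\le\|x\|_2^2+\|x\|_1$.

We need two deeper results as well.

* **(F4)** (Jaeger [16].) The edge set of a bridgeless graph is the union of three even sets.
* **(F5)** (Gurjar, Thierauf and Vishnoi [11, Thm. 2.6].) If a totally unimodular matrix with at most $n$ columns has no circuit of size less than $r$, then it has at most $240n^5$ circuits of size less than $3r/2$.

### D. Sparse recovery

The *nullspace constant* of $\Phi$ is

$$\alpha_s(\Phi)=\max\{\|\eta_S\|_1:\ |S|\le s,\ \Phi\eta=0,\ \|\eta\|_1\le1\}.$$

The NUP of order $s$ is the inequality $\alpha_s(\Phi)<1/2$. It holds if and only if every $s$-sparse $\bar x$ is the unique solution of (1) [5].

**Definition 2.** Write $[A;B]$ for $A$ with the rows of $B$ appended. Let $\kappa(s)$ be the least $k\ge0$ for which some $B\in\mathbb R^{k\times n}$ gives $[A;B]$ the NUP of order $s$.

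To *measure a coordinate* $e$ is to append the $e$-th unit row. Its effect on the nullspace is that of deleting column $e$.

## III. MAIN RESULTS

The cost of uniqueness alone is easy to find. The matrix $[A;B]$ distinguishes all $s$-sparse vectors exactly when $B$ is injective on every $K_X$ with $|X|\le2s$. This requires $\max_{|X|\le2s}\nu(X)$ rows, and that many generic rows suffice. In particular, $\kappa(s)\ge1$ when $s\ge g/2$. Recovery by (1) can cost more, which leads to three questions.

1. How many added rows does (1) need on a given graph?
2. Does the answer extend to totally unimodular matrices, and can it be estimated efficiently?
3. Can the NUP still be verified after rows have been added?

### A. A Lower Bound from Even Sets

We begin with a variant of the volume argument of Foucart, Pajor, Rauhut and Ullrich [6].

**Lemma 2.** *Suppose that $B$ has $k$ rows and $[A;B]$ has the NUP of order $s$. Let $0<\varepsilon\le1$, and let $x_1,\dots,x_M\in K$ have $\ell_1$-norm at most $r$. If each difference $x_i-x_j$, $i\ne j$, has at most $2s/(1+\varepsilon)$ nonzero entries and $\ell_1$-norm at least $d>0$, then*
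$$M\le\left(1+\frac{2r}{\varepsilon d}\right)^k.$$

*Proof.* Give the space $BK$, of dimension at most $k$, the norm $\|y\|_*=\min\{\|x\|_1:x\in K,\ Bx=y\}$. Let $v=x_i-x_j$, and let $S$ index its $\min(s,n)$ entries of largest magnitude. Then $\|v_S\|_1\ge\frac{1+\varepsilon}2\|v\|_1$. For every $\eta\in\operatorname{Null}[A;B]$, the NUP gives

$$\|v+\eta\|_1\ge\|v_S\|_1-\|\eta_S\|_1+\|\eta_{S^c}\|_1-\|v_{S^c}\|_1\ge2\|v_S\|_1-\|v\|_1\ge\varepsilon d.$$

So the open balls of radius $\varepsilon d/2$ around the points $Bx_i$ are disjoint. They lie in a ball of radius $r+\varepsilon d/2$, and comparing volumes proves the claim. ∎

Small even sets need not be well separated, and applying Lemma 2 once at each scale would lose a factor $\log s$. We avoid this loss by combining the scales into one packing.

**Theorem 1.** *For every totally unimodular $A$ and every $0<\varepsilon\le1$,*
$$H\big(s/(1+\varepsilon)\big)\le\big(61+\log(1/\varepsilon)\big)\,\kappa(s).$$

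*Proof.* Fix an optimal $B$, with $k=\kappa(s)$ rows. Let $\mathcal P(\ell,\ell')$ be a maximal family of even sets of size at most $\ell$ whose pairwise symmetric differences have size greater than $\ell'$. Even sets are closed under symmetric difference, so maximality gives

$$N(\ell)\le|\mathcal P(\ell,\ell')|\,N(\ell'). \tag{3}$$

We first prove that $H(s/4)\le57k$. For $i\ge0$, put $\ell_i=2^{-i}s/4$, $\mathcal P_i=\mathcal P(\ell_i,\ell_{i+1})$ and $t_i=\log|\mathcal P_i|$. By (3), $H(s/4)\le\sum_it_i$. Hence there is a finite set $I$ of indices, all congruent modulo six and all with $t_i>0$, such that

$$\tau:=\sum_{i\in I}t_i\ge H(s/4)/6.$$

We may assume that $I$ is nonempty.

For $i\in I$, take $Z_i,Z_i'\in\mathcal P_i$ and set $u_i=w(Z_i)-w(Z_i')$. This vector has at most $2\ell_i$ nonzero entries, each of magnitude at most two. If $Z_i\ne Z_i'$, then $\|u_i\|_1>\ell_i/2$.

Let $X_i$ be the support of $u_i$ with the supports of all $u_j$, $j\in I$, $j>i$, removed. The sets $X_i$ are disjoint. At most $2\ell_i/63$ coordinates were removed, so $\|(u_i)_{X_i^c}\|_1\le4\ell_i/63$. Applying the triangle inequality on each $X_i$, we obtain for all real $a_i$

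$$\Big\|\sum_{i\in I}\frac{a_iu_i}{\ell_i}\Big\|_1\ge\sum_{i\in I}\frac{|a_i|}{\ell_i}\Big(\|u_i\|_1-2\|(u_i)_{X_i^c}\|_1\Big)\ge\frac13\sum_{i:\,Z_i\ne Z_i'}|a_i|. \tag{4}$$

If we choose $Z_i\ne Z_i'$ for every $i$, then (4) shows that the $u_i$ are linearly independent. Their span consists of $s$-sparse vectors, since $2\sum_i\ell_i\le s$. The NUP makes $B$ injective on this span, so $|I|\le k$.

To each of the $2^\tau$ tuples $\mathbf Z=(Z_i)_{i\in I}$, associate the vector

$$x(\mathbf Z)=\sum_{i\in I}\frac{t_i}{\ell_i}\,w(Z_i).$$

It has $\ell_1$-norm at most $\tau$ and at most $s/2$ nonzero entries. For fixed $\mathbf Z$, at most $2^{|I|+\tau/2}$ tuples $\mathbf Z'$ satisfy $\sum_{i:Z_i\ne Z_i'}t_i\le\tau/2$. Greedy selection and (4) therefore give at least $2^{\tau/2-|I|}$ vectors at pairwise distance at least $\tau/6$. Lemma 2 with $\varepsilon=1$ bounds their number by $13^k$. Thus $\tau\le2k(1+\log13)$, and $H(s/4)\le57k$.

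Finally, apply Lemma 2 to the vectors $w(Z)$ with $Z\in\mathcal P(s/(1+\varepsilon),s/4)$, taking $r=s$ and $d=s/4$. This family has at most $(9/\varepsilon)^k$ members, and (3) completes the proof. ∎

### B. Optimal Measurements for Incidence Matrices

In this subsection $A$ is an incidence matrix. Fix an integer $R\ge2$. Call a cycle *short* if it has at most $R$ edges and *long* otherwise. Let $E_R$ be the union of the short cycles. The added rows will be independent copies of a vector $b$ that is standard Gaussian on $E_R$ and zero elsewhere.

Two random variables control how $b$ acts on circulations:

$$U=\max\{\langle b,v\rangle:v\in K,\ \|v\|_0\le R,\ \|v\|_2\le1\},\qquad Y=\max_{C\text{ long}}\frac{|\langle b,w(C)\rangle|}{|C|}.$$

We put $Y=0$ if there are no long cycles. The next bounds depend neither on the size of the graph nor on the number of long cycles.

**Lemma 3.** *$\mathbb EU\lesssim\sqrt{H(R)}$ and $\mathbb EY\lesssim\sqrt{H(R)/R}$.*

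*Proof.* Write $N=N(R)$ and $H=H(R)$. If $N=1$ then $b=0$, so assume $N\ge2$.

The support $F$ of an $R$-sparse circulation is a union of short cycles. It is therefore bridgeless and contained in $E_R$. By (F4) there are at most $N^3$ such supports, and by (F1) each has $\nu(F)\le H$. The variable $U$ is the largest norm of the projections of $b$ onto these spaces $K_F$. Now (2) gives the first bound.

For the second, put $\ell=\lfloor(R+4)/6\rfloor$. Then $1\le\ell\le R/2$ and $6\ell-4\le R\le7\ell$. Cover the vertices of each short cycle by at most seven subpaths of that cycle, each with at most $\ell$ vertices. Call these subpaths *arcs*, and call the first vertex of each an *anchor*. There are at most $7N$ arcs.

For a walk $W$, let $\chi(W)\in\mathbb Z^n$ record the forward minus the backward traversals of each edge. Consider the walks from an anchor to an anchor that consist of three paths, possibly trivial, of total length at most $3\ell-2$. Let $\mathcal W$ be the set of their vectors $\chi(W)$. These vectors have entries in $\{-3,\dots,3\}$ and squared Euclidean norm at most $9\ell$.

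To count them, fix an ordered pair of anchors and one vector $\chi_0$ for that pair. Any other vector $\chi$ for the pair differs from $\chi_0$ by a circulation with at most $6\ell-4\le R$ nonzero entries. There are at most $N^3$ choices for the support $F$ of $\chi-\chi_0$. An element of $K_F$ is determined by a fixed set of $\nu(F)\le H$ coordinates, and each coordinate of $\chi-\chi_0$ has at most seven possible values. Hence

$$|\mathcal W|\le(7N)^2N^37^H\le49N^8.$$

Let $Y_1=\max_{\chi\in\mathcal W}|\langle b,\chi\rangle|$. Let $Y_2$ be the maximum of $|\langle b,\chi(Q)\rangle|$ over the initial segments $Q$ of arcs. By (2), using Lévy's inequality once for each arc, $\mathbb EY_1$ and $\mathbb EY_2$ are both $O(\sqrt{\ell H})$.

We claim that every path $P$ with at most $\ell$ edges satisfies

$$|\langle b,\chi(P)\rangle|\le Y_1+2Y_2.$$

This is clear if $P$ has no edge in $E_R$. Otherwise, trim $P$ so that its first and last edges lie in $E_R$, which does not change the inner product. Both ends now lie on arcs. Joining them to the anchors of those arcs adds two initial segments and gives a vector in $\mathcal W$. This proves the claim.

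A long cycle $C$ splits into at most $2|C|/\ell$ such paths. Therefore $Y\le2(Y_1+2Y_2)/\ell$, and $\mathbb EY\lesssim\sqrt{H/\ell}\lesssim\sqrt{H/R}$. ∎

We pass from sparse circulations to arbitrary ones by sampling cycles, in the manner of Maurey's empirical method [17].

**Lemma 4.** *For every realization of $b$ and every $\eta\in K$,*
$$\langle b,\eta\rangle\le\sqrt3\,U\left(\|\eta_{E_R}\|_2+\frac{\|\eta\|_1}{\sqrt R}\right)+Y\|\eta\|_1.$$

*Proof.* By homogeneity, assume $\|\eta\|_1=R$, and take a conformal decomposition. The long cycles contribute at most $Y\|\eta\|_1$. Let $\xi=\sum_i\lambda_iw_i$ be the sum of the short terms. Conformality gives $\|\xi\|_2\le\|\eta_{E_R}\|_2$ and $\sum_i\lambda_i|C_i|\le R$.

Keep term $i$ independently with probability $p_i=\min(1,\lambda_i)$, and divide each kept term by $p_i$. The resulting sum $\xi'$ has mean $\xi$, and

$$\mathbb E\|\xi'\|_2^2=\|\xi\|_2^2+\sum_i\lambda_i^2(p_i^{-1}-1)|C_i|\le\|\eta_{E_R}\|_2^2+R.$$

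The total length $L$ of the kept cycles satisfies $\mathbb EL\le R$.

Partition the kept cycles into as few groups as possible, each of total length at most $R$. At most one group has length at most $R/2$. So the number $q$ of groups is at most $1+2L/R$, and $\mathbb Eq\le3$.

The group sums $\xi_1,\dots,\xi_q$ are $R$-sparse circulations, and their pairwise inner products are nonnegative by conformality. Thus

$$\langle b,\xi'\rangle\le U\sum_j\|\xi_j\|_2\le U\sqrt q\,\|\xi'\|_2.$$

Averaging over the sampling and applying Cauchy–Schwarz gives $\langle b,\xi\rangle\le\sqrt3\,U(\|\eta_{E_R}\|_2^2+R)^{1/2}$. This implies the claim. ∎

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Let $0<\delta\le1$, and let $B$ consist of $k\ge c_0H(R)/\delta^2$ independent copies of $b$. With probability at least $1-e^{-k/8}$, and always if $H(R)=0$,*

$$\|\eta_{E_R}\|_2\le\frac{\delta}{\sqrt R}\|\eta\|_1\qquad\text{for all }\eta\in\operatorname{Null}[A;B]. \tag{5}$$

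*Proof.* Let

$$T=\{\eta_{E_R}:\eta\in K,\ \|\eta_{E_R}\|_2=1,\ \|\eta\|_1\le\sqrt R/\delta\}.$$

If $T$ is empty, as happens when $H(R)=0$, then (5) holds for every $B$. Otherwise, Lemmas 3 and 4 give $\omega(T)\lesssim\sqrt{H(R)}/\delta$. For large enough $c_0$, Lemma 1 applies in $\mathbb R^{E_R}$. Since $B\eta=B\eta_{E_R}$, a vector violating (5) would, after scaling, give a point of $T$ in the nullspace of $B$. ∎

We can now answer the first question.

**Theorem 2 (main theorem).** *There is an absolute constant $c$ such that, for the incidence matrix of every graph, every $s\ge1$ and every $0<\varepsilon\le1$,*

$$\frac{H(s/(1+\varepsilon))}{61+\log(1/\varepsilon)}\le\kappa(s)\le c\min\left\{\frac{H((2+\varepsilon)s)}{\varepsilon^2},\;H(2s)^2\right\}.$$

*Proof.* The lower bound is Theorem 1.

Since $H(R)$ is zero or at least one, Proposition 1 provides a matrix $B$ with $O(H(R)/\delta^2)$ rows that satisfies (5). Let $\eta\in\operatorname{Null}[A;B]$ have $\|\eta\|_1=1$. An edge $e\notin E_R$ lies only on cycles of length at least $R+1$, so (F2) gives $|\eta_e|\le1/(R+1)$. For $|S|\le s$ and $t=|S\cap E_R|$, it follows that

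$$\|\eta_S\|_1\le\delta\sqrt{\frac tR}+\frac{s-t}{R+1}. \tag{6}$$

Take $R=\lfloor(2+\varepsilon)s\rfloor$ and $\delta=\varepsilon/6$. The right side of (6) is less than $\varepsilon/6+1/(2+\varepsilon)\le1/2$. This proves the first upper bound.

For the second, put $h=H(2s)$ and $R=2s$. If $h=0$, then $t=0$ and (6) gives the NUP with no added rows. So assume $h\ge1$.

As long as a cycle of length at most $2s/(h+1)$ remains, delete one of its edges. The vectors of the chosen cycles are linearly independent, because each has an edge missing from all later ones. If there were $\lfloor h\rfloor+1$ of them, their union $X$ would have $|X|\le2s$ and $\nu(X)>h$, contradicting (F1). So at most $h$ edges are deleted, and we measure each of them.

The remaining graph has girth greater than $s/h$, and its value of $H(2s)$ is at most $h$. Apply Proposition 1 to this graph with $\delta=1/(2\sqrt h)$, using $O(h^2)$ rows. Define $t$ as above, relative to the remaining graph.

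If $t\le s/(2h)$, then every short cycle has $|C\cap S|\le t<|C|/2$. Every long cycle has $|C\cap S|\le s<|C|/2$. By (F2), $\|\eta_S\|_1<1/2$.

If $t>s/(2h)$, then $\delta<\sqrt{t/(2s)}$, and (6) gives

$$\|\eta_S\|_1<\frac t{2s}+\frac{s-t}{2s}=\frac12. \qquad∎$$

**Remark 1.** The set $E_R$ is found by one shortest-path computation for each edge. The design is also stable. Taking $R=4s$ and $\delta=1/6$ in (6) gives $\alpha_s\le1/3$ with $O(H(4s))$ rows. By [5, Thm. 4.12], any solution $\hat x$ of (1) then satisfies $\|\hat x-\bar x\|_1\le6\min_{|S|\le s}\|\bar x_{S^c}\|_1$, for every $\bar x$.

### C. Polynomial Time Estimates for Totally Unimodular Matrices

Now let $A$ be any totally unimodular matrix with $n\ge2$ columns and at least one circuit. Paths and (F4) are no longer available, so we work with random deletion of columns.

Give the columns independent exponential lifetimes of mean one. Let $X_u$ be the set alive at time $u$, which contains each column with probability $e^{-u}$. Put $f(u)=\mathbb E\,\nu(X_u)$. This function is positive, continuous and nonincreasing, so there is a unique $\psi(s)>0$ with

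$$f(\psi(s)/s)=\psi(s).$$

The next lemma is a form of an inequality of Samorodnitsky [18]. We include its short proof.

**Lemma 5.** *For $u\ge0$, we have $\log\sum_{Z\text{ even}}e^{-2u|Z|}\le f(u)$.*

*Proof.* By (F1), the sum equals $\mathbb E\,2^{\nu(X_{2u})}$. Put $x=e^{-u}$. For $0\le a\le1$,

$$1-x^2+x^22^a\le(1+x^2)^a\le2^{ax}.$$

The first inequality holds because the left side is log-convex in $a$. The second holds because $\ln(1+x^2)$ is convex on $[0,1]$.

Suppose that all coordinate increments of $\varphi:\{0,1\}^n\to\mathbb R$ lie in $[0,1]$. Average $2^\varphi$ over one coordinate, taken to be one with probability $x^2$. By the displayed inequality, the result is at most $2^{\bar\varphi}$, where $\bar\varphi$ is the average of $\varphi$ over that coordinate with probability $x$. The increments of $\bar\varphi$ again lie in $[0,1]$. Starting from $\varphi=\nu$ and treating the coordinates in turn proves the lemma. ∎

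**Proposition 2.** *$\kappa(s)\lesssim\psi(s)+1$.*

*Proof.* Write $\psi=\psi(s)$ and $u=\psi/s$. We measure a few coordinates, count the integer null vectors that remain, and use this count to bound a Gaussian width.

Choose $F\subseteq E$ maximizing $\nu(F)-2u|F|$. Comparison with the empty set gives $\nu(F)\ge2u|F|$. Deleting a column lowers $\nu$ by at most one, so

$$\psi=f(u)\ge\nu(F)-u|F|\ge\nu(F)/2.$$

Let $D$ be the complement in $F$ of a maximal independent subset of $F$. Then $|D|=\nu(F)\le2\psi$. Measure the coordinates in $D$. Let $\tilde K$ and $\tilde f$ be the nullspace and the deletion function of the remaining columns, so that $\tilde f\le f$.

For $X\subseteq E\setminus D$ we have $K_X\cap K_F=\{0\}$. The choice of $F$ then gives

$$\nu(X)\le\nu(X\cup F)-\nu(F)\le2u|X|.$$

Let $X^\circ$ be the union of the circuits in $X$. Then $\nu(X)=\nu(X^\circ)\le2u|X^\circ|$, and deleting any element of $X^\circ$ lowers $\nu(X)$ by one. Each column dies at rate one, so $\frac{d}{dv}\tilde f(v)\le-\tilde f(v)/(2u)$. Consequently,

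$$\sum_{j\ge0}\tilde f(2^ju)\le\psi\sum_{j\ge0}e^{-(2^j-1)/2}\le2\psi. \tag{7}$$

Let $\Lambda$ be the lattice of integer vectors in $\tilde K$, and put $\Theta(\beta)=\sum_{z\in\Lambda}e^{-\beta\|z\|_2^2}$. The odd coordinates of $z\in\Lambda$ form an even set $Z$. This set determines the coset of $z$ modulo $2\Lambda$, and $\|z\|_2^2\ge|Z|$.

By Poisson summation, a coset of a lattice has no more Gaussian mass than the lattice itself (see [19]). The coset $z_0+2\Lambda$ belonging to $Z$ therefore contributes to $\Theta(\beta)$ at most

$$e^{-\beta|Z|/2}\sum_{z\in z_0+2\Lambda}e^{-\beta\|z\|_2^2/2}\le e^{-\beta|Z|/2}\,\Theta(2\beta).$$

Summing over $Z$ and applying Lemma 5 gives $\log\Theta(\beta)\le\tilde f(\beta/4)+\log\Theta(2\beta)$. Since $\Theta(\beta)\to1$ as $\beta\to\infty$, iteration and (7) yield $\log\Theta(4u)\le2\psi$.

A nonzero vector violating the NUP satisfies $\|\eta\|_1\le2\|\eta_S\|_1\le2\sqrt s\,\|\eta\|_2$ for some $S$. It thus suffices to find rows whose nullspace misses

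$$T=\{\eta\in\tilde K:\|\eta\|_2=1,\ \|\eta\|_1\le2\sqrt s\},$$

which we may assume is nonempty. Let $b$ be standard Gaussian, put $\lambda=\sqrt{8u}$, and define

$$M=\sup_{z\in\Lambda}\big(\lambda\langle b,z\rangle-\lambda^2\|z\|_2^2\big).$$

Jensen's inequality gives

$$\mathbb EM\le\ln\sum_{z\in\Lambda}\mathbb E\,e^{\lambda\langle b,z\rangle-\lambda^2\|z\|_2^2}=\ln\Theta(4u)\le2\psi.$$

For $\eta\in T$, (F3) writes $\sqrt s\,\eta$ as the mean of a random $z\in\Lambda$ with $\mathbb E\|z\|_2^2\le3s$. Hence

$$\sqrt{8\psi}\,\langle b,\eta\rangle=\lambda\langle b,\sqrt s\,\eta\rangle\le M+3\lambda^2s=M+24\psi.$$

It follows that $\omega(T)\le10\sqrt\psi$. By Lemma 1, a further $\lceil2500\psi\rceil$ rows suffice. ∎

We next bound $\psi$ in terms of $H$. Eliminating circuits one scale at a time is an idea from [11], and random deletion is used in [12] to count near-shortest circuits. The first step below removes any assumption on the girth.

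**Proposition 3.** *For real $0<R\le s$, we have $\psi(s)\lesssim\frac sR\,(H(R)+\log n)$.*

*Proof.* Run the deletion process until time $v_0=(2/R)\ln(nN(R))$. By the union bound, with probability at least $1-1/n$ no even set with size in $(R/2,R]$ survives.

On this event, the surviving even sets of size at most $R$ all have size at most $R/2$. They are therefore closed under symmetric difference, and form an $\mathbb F_2$-space of dimension $d\le H(R)$. Choose $d$ columns that meet every nonempty member of this space, and set them aside. The other surviving columns contain no circuit of size at most $R$.

Put $r_j=(3/2)^jR$. Continue in stages $j=0,1,\dots$, where stage $j$ lasts for time $\ln(240n^7)/r_j$. Suppose that at the start of stage $j$ the columns still under consideration contain no circuit smaller than $r_j$. By (F5), they contain at most $240n^5$ circuits smaller than $r_{j+1}$. Each survives the stage with probability at most $(240n^7)^{-1}$. So the stage fails to destroy them all with probability at most $n^{-2}$.

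A failure is possible only if $[r_j,r_{j+1})$ contains one of $1,\dots,n$, which holds for at most $n$ stages. All stages are complete at time

$$v=v_0+\frac3R\ln(240n^7)\lesssim\frac{H(R)+\log n}R.$$

With probability at least $1-2/n$, the set $X_v$ is independent once the $d$ columns set aside are removed. Thus $f(v)\le H(R)+2$. By the definition of $\psi$, either $\psi(s)\le sv$ or $\psi(s)\le f(v)$, and both cases give the claim. ∎

This answers the second question.

**Theorem 3.** *For every totally unimodular matrix with $n\ge2$ columns and finite girth $g$, and every $s\ge1$,*

$$\kappa(s)+\log n\;\asymp\;H(s)+\log n\;\asymp\;\psi(s)+\log n.$$

*Moreover, $\kappa(s)\lesssim(s/g)\log n$. A randomized polynomial-time algorithm finds $\psi(s)$ to within an additive error of two, with probability at least $1-1/n$.*

*Proof.* Proposition 2, Proposition 3 with $R=s/2$, and Theorem 1 with $\varepsilon=1$ give, in this order,

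$$\kappa(s)+\log n\lesssim\psi(s)+\log n\lesssim H(s/2)+\log n\lesssim\kappa(s)+\log n.$$

Lemma 5 at $u=\psi(s)/s$ gives $N(s)e^{-2\psi(s)}\le2^{\psi(s)}$. Hence $H(s/2)\le H(s)\le4\psi(s)$, which proves the first assertion.

If $s<g/2$, then $\kappa(s)=0$ by (F2). Otherwise, Propositions 2 and 3 with $R=g/2$ give the second assertion.

For the last, estimate $f(h/s)$ by sampling for each $h=1,\dots,n$. Each sample takes one rank computation. By Hoeffding's inequality, $O(n^2\log n)$ samples for each $h$ make all errors at most $1/2$ with the stated probability. Return the least $h$ whose estimate is at most $h$, noting that $h=n$ always qualifies. The function $h\mapsto f(h/s)-h$ has slope at most $-1$ and vanishes at $\psi(s)$. The output therefore lies in $[\psi(s)-\tfrac12,\psi(s)+\tfrac32]$. ∎

### D. Verifying Recovery with Added Measurements

We turn to the third question. The case $k=0$ of the following theorem is the polynomial-time guarantee of [1].

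**Theorem 4.** *Let $A$ be an incidence matrix and let $B$ be any rational matrix with $k$ rows. For every $s$, the constant $\alpha_s([A;B])$ can be computed exactly in time $n^{O(k+1)}$ times a polynomial in the input length.*

*Proof.* As long as a cycle of length at most $s/(k+1)$ remains, delete one of its edges. If $k+1$ deletions occur, the chosen cycles span a $(k+1)$-dimensional space supported on at most $s$ edges. Then $B$ annihilates a nonzero vector of this space, and $\alpha_s=1$.

Otherwise, we obtain a set $D$ of at most $k$ edges whose removal leaves girth greater than $s/(k+1)$. In the remaining graph, a path with at most $s/(2k+2)$ edges is determined by its ends. Let $\mathcal Q$ consist of the vectors $\chi(P)$ of these paths, together with all signed unit vectors. It has $O(n^2)$ members, which can be listed by breadth-first search.

Assume that $\operatorname{Null}[A;B]\ne\{0\}$, since otherwise $\alpha_s=0$. By convexity, $\alpha_s$ is attained at an extreme point $\eta$ of the unit $\ell_1$-ball of this nullspace. Such a point has minimal support $F$ [2, Prop. 3]. So $K_F\cap\operatorname{Null}(B)$ is a line, and $\nu(F)\le k+1$.

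The subgraph $F$ has minimum degree at least two. Suppressing its vertices of degree two partitions it into at most $3(k+1)$ paths and cycles. Along each of these, suitably directed, $\eta$ is a constant positive flow. We can therefore choose a set $S$ of $\min(s,|F|)$ entries of largest magnitude to consist of some of these paths and cycles, plus an initial segment of one more.

Removing $D$ cuts $S$ into at most $4k+3$ segments, together with at most $k$ removed edges. Put $q=\max(1,\lfloor s/(2k+2)\rfloor)$, so that $s/q\le4k+4$. Cut the segments into pieces of at most $q$ edges. This expresses $\operatorname{sign}(\eta_S)$ as a sum of at most $k+(4k+3)+(4k+4)=9k+7$ members of $\mathcal Q$.

Enumerate all sums $\sigma$ of at most $9k+7$ members of $\mathcal Q$ that are $s$-sparse and have entries in $\{0,\pm1\}$. For each, solve the linear program

$$\max\{\langle\sigma,x\rangle:Ax=0,\ Bx=0,\ \|x\|_1\le1\}.$$

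Every value is at most $\alpha_s$, and $\sigma=\operatorname{sign}(\eta_S)$ attains it. ∎

## IV. EXAMPLES

The following families can be analyzed directly. The last two show that the radii in Theorem 2 are optimal.

**Example 1 (a bouquet of cycles).** Join $M$ cycles of length $g$ at one vertex, so that $n=Mg$. Then $N(L)=\sum_{i\le L/g}\binom Mi$. For $2g\le s\le n$, Theorem 2 with $\varepsilon=1$ gives

$$\kappa(s)\asymp\frac sg\log\frac{en}s.$$

So the bound $(s/g)\log n$ of Theorem 3 is attained, for instance when $2g\le s\le\sqrt n$. For $g=1$ the matrix $A$ is zero, and we recover the classical number of measurements.

**Example 2 (the lower radius).** On the same graph take $s=g$, so that $H(s)=\log(M+1)$. Choose pairwise nonparallel unit vectors $v_1,\dots,v_M\in\mathbb R^2$, and choose $B$ with $Bw(C_i)=v_i$.

A nonzero null vector $\eta=\sum_ix_iw(C_i)$ of $[A;B]$ has $\sum_ix_iv_i=0$. Taking the inner product with $v_i$ shows that $|x_i|<\sum_{j\ne i}|x_j|$ for every $i$. Hence $\|\eta_S\|_1\le g\max_i|x_i|<\|\eta\|_1/2$ whenever $|S|\le s$.

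Thus $\kappa(s)\le2$ while $H(s)$ is unbounded, so the lower bound in Theorem 2 cannot hold at radius $s$. With $g=3$, this example also shows that the term $\log n$ in Theorem 3 is necessary.

**Example 3 (the upper radius).** Fix $0<a<2$, and choose a rational $\gamma\in(0,1]$ with $a(1+\gamma)<2$. Join two vertices by $M$ internally disjoint paths $P_1,\dots,P_M$ of length $\ell\ge2$, where $s=(1+\gamma)\ell$ is an integer. The girth is $2\ell>as$, so $H(as)=0$.

The circulations $x_i=\chi(P_i)-\chi(P_M)$ have $\ell_1$-norm at most $2\ell$. Their differences have $\ell_1$-norm $2\ell$ and exactly $2\ell=2s/(1+\gamma)$ nonzero entries. Lemma 2 gives

$$\kappa(s)\ge\frac{\log M}{\log(1+2/\gamma)}.$$

So no function of $H(as)$ bounds $\kappa(s)$ from above when $a<2$, whereas Theorem 2 provides such a bound at $a=2$.

## V. CONCLUSION

We studied the number of measurements that must be added to an incidence matrix for $\ell_1$-minimization to recover all $s$-sparse signals. On every graph, it is governed by the logarithm of the number of even subgraphs at scale $s$, and the girth threshold is the point at which the first nonempty one appears. Up to an additive logarithm, the same law holds for all totally unimodular matrices and can be evaluated by sampling. Two questions remain open: whether $H(2s)^2$ in Theorem 2 can be replaced by $H(2s)$, and whether the upper bounds of Theorem 2 hold unchanged for all totally unimodular matrices.
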